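\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\UU}{\mathbb U_n}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limit Laws for Eigenvalues of\\ Square-Integrable Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fluctuations of the eigenvalues of a sampled kernel matrix around any nonzero eigenvalue of the integral operator. The kernel is only assumed to be symmetric and square integrable, the eigenvalue may have any multiplicity, and the entries may carry noise of finite variance. The empirical eigenvalues equal those of a sum of independent matrices of fixed size, up to an error that is negligible on the scale of that sum. Consequently, the fluctuations have order at most $\sqrt n$ if and only if the target eigenfunctions have finite fourth moments. A simple non-degenerate eigenvalue, centered at its population value, has a nonconstant limit law if and only if its squared eigenfunction is attracted to a stable law of index in $(1,2]$. When the squared eigenfunctions add up to a constant, the sum of the corresponding empirical eigenvalues has an explicit weighted chi-square limit.

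For simple eigenvalues of sparse graphs sampled from a bounded graphon of arbitrary rank, we prove central limit theorems whenever the degrees are of larger order than $\sqrt{\log n/\log\log n}$.
\end{abstract}

\section{Introduction}

Eigenvalues of kernel and adjacency matrices are used to estimate the spectrum of an underlying integral operator. The consistency of these estimates is well understood: \citet{KG} proved that the spectrum of the normalized kernel matrix with zero diagonal converges in $\ell^2$ exactly when the kernel is square integrable. Their distributional result, Theorem 5.1 of that paper, allows repeated eigenvalues but asks for much more than square integrability. Its hypotheses tie the decay of the whole spectrum to the mixed fourth moments of a growing number of eigenfunctions.

Later work has replaced these hypotheses by conditions on the kernel. \citet{BP} treat reproducing kernels. For the top eigenvalue of a Lipschitz kernel, \citet{CH} discovered a dichotomy between a Gaussian limit on the scale $\sqrt n$ and a weighted chi-square limit on the scale $1$. The result closest to ours is the main theorem of \citet{Aal}, which establishes this dichotomy for every \emph{simple} nonzero eigenvalue of a \emph{bounded} measurable kernel. That paper lists repeated eigenvalues and sparse graphs as open directions.

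We remove both boundedness and simplicity, and we obtain conditions that are necessary as well as sufficient. Theorem~\ref{thm:main} applies to every nonzero eigenvalue of every symmetric $L^2$ kernel. It shows that first-order fluctuations depend only on the target eigenspace, however heavy the tails of the other eigenfunctions may be. Fourth moments on this eigenspace characterize the $\sqrt n$ rate. Without them the dichotomy acquires a third regime, in which every stable index in $(1,2)$ occurs. A repeated eigenvalue is never degenerate, but the sum of its empirical counterparts can be, and we identify the limit of that sum. The assumption $L^2$ cannot be weakened to $L^q$ for all $q<2$.

We also treat sparse graphs. \citet{LS} proved a central limit theorem for graphons of finite rank when the degrees are of larger order than $\sqrt n$. Theorem~\ref{thm:sparse} covers simple eigenvalues of all bounded graphons, down to the order of sparsity at which large degrees start to dominate the spectrum. For deterministic edge probabilities, Gaussian limits go back to \citet{FK}. They were extended to degrees above a power of $\log n$ by \citet{EKYY} in the homogeneous case and by \citet{CCH} for finite rank.

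The proofs start from the secular equation for a finite-rank perturbation, whose rank-one form is the master equation of \citet{CH}. Our main step is to truncate the target eigenfunctions, and nothing else, at a level given by a version of the $K$-function of \citet{Klass}. Square integrability then makes every error term small relative to that level. In the degenerate case we adapt the finite-mode truncation and the treatment of edge noise in \citet{CH} and \citet{Aal}. For sparse graphs we bound the variance of a resolvent by deleting one vertex at a time, a standard device for linear spectral statistics; see, for example, \citet{ST}.

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:main} states the results. Examples and limitations are in Sections~\ref{sec:ex} and~\ref{sec:disc}. Section~\ref{sec:proof} proves the main theorem from the lemmas in Appendices~\ref{app:A} and~\ref{app:B}, and Appendix~\ref{app:C} treats sparse graphs.

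\section{Preliminaries}\label{sec:prelim}

Let $U,U_1,U_2,\dots$ and $\zeta_{ij}=\zeta_{ji}$, $i<j$, be independent and uniform on $[0,1]$, and let $\mathcal U=\sigma(U_1,U_2,\dots)$. Given a measurable $F:[0,1]^3\to\mathbb R$ that is symmetric in its first two arguments, define the $n\times n$ matrix $X=X_n$ by
\[
X_{ij}=F(U_i,U_j,\zeta_{ij})\quad(i\ne j),\qquad X_{ii}=0.
\]
For $F\in L^2$, the conditional mean and variance of an entry are given by
\[
W(x,y)=\int_0^1F(x,y,\zeta)\,d\zeta,\qquad
s(x,y)=\int_0^1\bigl(F(x,y,\zeta)-W(x,y)\bigr)^2d\zeta .
\]
The kernel matrix is $K=(W(U_i,U_j)1_{i\ne j})$ and the noise matrix is $E=X-K$. The choice $F=W$ gives $X=K$ and $s=0$.

The operator $T_Wf(x)=\int W(x,y)f(y)\,dy$ is self-adjoint and Hilbert--Schmidt. A nonzero eigenvalue $\lambda$ therefore has finite multiplicity $m$, and
\[
\gamma=\dist\bigl(\lambda,\spec(T_W)\setminus\{\lambda\}\bigr)\in(0,|\lambda|].
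\]
Let $\Phi=(\varphi_1,\dots,\varphi_m)\T$ be a real orthonormal basis of its eigenspace, and put
\[
\Pi(x,y)=\Phi(x)\T\Phi(y),\qquad \xi(x)=|\Phi(x)|^2 .
\]
We also write $\xi$ for $\xi(U)$, so that $\E\xi=m$. The remaining nonzero eigenvalues, with orthonormal eigenfunctions, are denoted by $(\lambda_k,\psi_k)$; this list may be finite or empty. Thus
\[
W_0:=W-\lambda\Pi=\sum_k\lambda_k\,\psi_k\otimes\psi_k\quad\text{in }L^2 .
\]

If $\lambda>0$, let $p$ be the number of eigenvalues of $T_W$ larger than $\lambda$, counted with multiplicity, and let $t_{n,r}$ be the $(p+r)$th largest eigenvalue of $X$, for $1\le r\le m$. If $\lambda<0$, count from the bottom of both spectra instead. In either case $\mathbf t_n=(t_{n,1},\dots,t_{n,m})$ lists the matched eigenvalues in decreasing order. For a symmetric $m\times m$ matrix $M$, the vector $\theta(M)=(\theta_r(M))_{r\le m}$ lists its eigenvalues in decreasing order.

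Let $V$ be the $n\times m$ matrix with rows $\Phi(U_i)\T$. The sum that governs the fluctuations is
\[
S_n=V\T V-nI=\sum_{i=1}^n\bigl(\Phi(U_i)\Phi(U_i)\T-I\bigr).
\]
Its scale is the unique $a_n>0$ satisfying
\begin{equation}\label{eq:an}
n\,\E\min\bigl(\xi^2/a_n^2,\ \xi/a_n\bigr)=1 .
\end{equation}

We write $|\cdot|$, $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_2$ for the Euclidean, operator, Frobenius and $L^2$ norms. If $Y_{ij}=f(U_i,U_j,\zeta_{ij})$ and $g(U)$ are integrable, then
\begin{equation}\label{eq:lln}
\frac1{n^2}\sum_{i\ne j}Y_{ij}\to_p\E Y_{12},\qquad
\frac1{n^2}\max_i\sum_{j\ne i}|Y_{ij}|\to_p0,\qquad
\frac1n\max_i|g(U_i)|\to_p0 .
\end{equation}
For bounded functions the first statement is Chebyshev's inequality and the others are trivial. The general case follows by approximation in $L^1$.

Finally, put $\UU(h)=n^{-1}\sum_{i\ne j}h(U_i,U_j)$. A symmetric $h\in L^2$ is \emph{canonical} if $\int h(x,y)\,dy=0$ for almost every $x$. In that case
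\begin{equation}\label{eq:ustat}
\E\,\UU(h)^2\le2\norm h_2^2,\qquad
\UU(h)\Rightarrow\sum_{l\ge1}\mu_l(Z_l^2-1),
\end{equation}
where $\mu_l$ are the eigenvalues of $T_h$ \citep[Section 5.5.2]{Ser}. Here and below $Z_0,Z_1,\dots$ are independent standard normal variables.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{ass}
$F\in L^2([0,1]^3)$, and $\lambda$ is a nonzero eigenvalue of $T_W$.
\end{assumption}

For the kernel matrix, the first condition is just $W\in L^2$. To describe the degenerate limit, set
\[
R=\sum_k\frac{\lambda\lambda_k}{\lambda-\lambda_k}\psi_k\otimes\psi_k,\qquad
C_\lambda=\sum_k\frac{\lambda_k^2}{\lambda-\lambda_k},\qquad
\bar s=\iint s,\qquad \nu=2\iint\Pi^2s .
\]
The first series converges in $L^2$ and the second absolutely, because $|\lambda-\lambda_k|\ge\gamma$.

\begin{theorem}[Eigenvalue fluctuations for square-integrable kernels]\label{thm:main}
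Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item \textbf{Linearization.}
$\mathbf t_n=n\lambda\mathbf 1+\theta(\lambda S_n)+o_p(a_n)$.

\item \textbf{Non-degenerate case.} Suppose that $m\ge2$ or that $\xi$ is not almost surely constant. For any constants $b_n>0$,
\begin{equation}\label{eq:equiv}
\frac{\mathbf t_n-n\lambda\mathbf 1}{b_n}\text{ is tight}
\iff\frac{S_n}{b_n}\text{ is tight}\iff a_n=O(b_n).
\end{equation}
Moreover:
\begin{enumerate}
\item $(\mathbf t_n-n\lambda\mathbf 1)/\sqrt n$ is tight if and only if $\varphi_1,\dots,\varphi_m\in L^4$. In that case
\[
(\mathbf t_n-n\lambda\mathbf 1)/\sqrt n\Rightarrow\theta(\lambda\mathbf Z),
\]
where $\mathbf Z$ is the centered Gaussian symmetric matrix with the covariance of $\Phi(U)\Phi(U)\T$. Almost surely no coordinate of the limit vanishes.
\item Let $m=1$. There are $b_n>0$ for which $(t_{n,1}-n\lambda)/b_n$ has a nonconstant limit in distribution if and only if $\varphi_1(U)^2$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$. The limit is then the $\alpha$-stable limit of $\lambda b_n^{-1}\sum_{i\le n}(\varphi_1(U_i)^2-1)$.
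\end{enumerate}

\item \textbf{Degenerate case.} Suppose that $\xi=m$ almost surely, and let $\mu_l$ be the eigenvalues of the integral operator with kernel $\Pi(x,y)R(x,y)$. Then
\begin{equation}\label{eq:deg}
\sum_{r=1}^mt_{n,r}-m(n-m)\lambda-mC_\lambda
\Rightarrow\sum_{l\ge1}\mu_l(Z_l^2-1)+\frac{m\bar s}\lambda+\sqrt\nu\,Z_0 .
\end{equation}
Conversely, if $\sum_rt_{n,r}-mn\lambda=o_p(\sqrt n)$, then $\xi=m$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the bounded simple case]
Let $m=1$ and $X=K$. The limit in 2(a) is $N(0,\lambda^2\Var\varphi_1(U)^2)$, and the fourth moment is automatically finite if $W$ is bounded. If $\varphi_1^2=1$, the functions $\varphi_1\psi_k$ are orthonormal, so $\mu_k=\lambda\lambda_k/(\lambda-\lambda_k)$. This recovers the main theorem of \citet{Aal}. If $m\ge2$ and $\xi=m$, parts 2 and 3 both apply: each eigenvalue fluctuates on the scale $\sqrt n$, while their sum fluctuates by $O_p(1)$. Since part 1 is an expansion in probability, it also gives joint limits for finitely many different $\lambda$.
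\end{remark}

\subsection{Proof strategy}\label{sec:strategy}

The theorem is invariant under $F\mapsto-F$, so all proofs assume $\lambda>0$. We subtract the target eigenspace and put
\[
H=\frac{X-\lambda VV\T}n,\qquad J=[\lambda-\gamma/2,\lambda+\gamma/2].
\]
Call a symmetric matrix \emph{separated} if it has no eigenvalue in $[\lambda-3\gamma/4,\lambda+3\gamma/4]$ and exactly $p$ eigenvalues above this interval. For $z\in J$ let $G(z)=(zI-H)^{-1}$ if $H$ is separated, and $G(z)=0$ otherwise. Then $\norm{G(z)}\le4/\gamma$ and $z\ge\lambda/2$. Define
\begin{equation}\label{eq:M}
M(z)=n\lambda I+\lambda S_n+\frac\lambda z\Bigl(V\T HV+(HV)\T G(z)HV\Bigr).
\end{equation}
Appendix~\ref{app:A} shows that $H$ is separated with high probability and derives the equation $t_{n,r}=\theta_r(M(t_{n,r}/n))$. The off-diagonal entries of $nH$ have mean kernel $W_0$, which annihilates $\Phi$. The last two terms of \eqref{eq:M} should therefore be small, although their moments can be infinite. Lemma~\ref{lem:key} shows that they are $o_p(a_n)$. Lemma~\ref{lem:an} shows that, in the non-degenerate case, $S_n$ is not $o_p(a_n)$ along any subsequence. This gives the converse statements.

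\subsection{Implications for the adjacency matrix}

Let $0\le W\le1$. With $F(x,y,\zeta)=1\{\zeta\le W(x,y)\}$, the matrix $X$ is the adjacency matrix of the dense $W$-random graph. Theorem~\ref{thm:main} applies to it with $s=W(1-W)$.

Now let $A$ be the adjacency matrix of the graph whose edges are, given $\mathcal U$, independent with probabilities $\rho W(U_i,U_j)$. Here $\rho=\rho_n\to0$, and we put $d=n\rho$.

\begin{theorem}[Sparse graphs]\label{thm:sparse}
Let $0\le W\le1$ be symmetric and measurable, and let $\lambda\ne0$ be a simple eigenvalue of $T_W$ with normalized eigenfunction $\varphi$. Let $\widehat t_n$ be the matched eigenvalue of $A$, and put $\tau=\iint\varphi(y)^2W(x,y)\,dx\,dy$. Suppose that
\[
\rho\to0,\qquad d\big/\sqrt{\log n/\log\log n}\to\infty .
\]
There are constants $c_n=d\lambda+\tau/\lambda+o(1)$ such that
\begin{align*}
\frac{\widehat t_n-c_n}{\rho\sqrt n}&\Rightarrow N\bigl(0,\lambda^2\Var\varphi(U)^2\bigr)
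&&\text{if }\Var\varphi(U)^2>0,\\
\frac{\widehat t_n-c_n}{\sqrt\rho}&\Rightarrow N\Bigl(0,2\iint W\Bigr)
&&\text{if }\varphi^2=1\text{ almost everywhere.}
\end{align*}
\end{theorem}

\begin{remark}
Since $T_W\varphi\neq0$, we have $\tau>0$. Hence $c_n$ can be replaced by $d\lambda$ in the first limit if and only if $d/\sqrt n\to\infty$. The order $\sqrt{\log n/\log\log n}$ cannot be lowered. Indeed, if $W=1$ and $d\ge1$ is of smaller order, the largest eigenvalue of $A$ is at least the square root of the maximum degree, which is of larger order than $d$ \citep{KS}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A power-law kernel}

Let $X=K$ with $W(x,y)=\min(x,y)^{-\beta}$ and $0<\beta<1/2$. This kernel is square integrable and strictly positive, so its top eigenvalue $\lambda$ is simple and has a positive eigenfunction $\varphi$. The eigenvalue equation reads
\[
\lambda\varphi(x)=x^{-\beta}\int_x^1\varphi(y)\,dy+\int_0^xy^{-\beta}\varphi(y)\,dy .
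\]
Thus $\varphi$ is bounded on each $[\epsilon,1]$, and $\varphi(x)\sim\kappa x^{-\beta}$ as $x\to0$, with $\kappa=\lambda^{-1}\int\varphi$. It follows that $\Prob(\xi>u)\sim\kappa^{1/\beta}u^{-1/(2\beta)}$. By part 2 of Theorem~\ref{thm:main}, $t_{n,1}-n\lambda$ has a Gaussian limit on the scale $\sqrt n$ if $\beta<1/4$, and on the scale $\sqrt{n\log n}$ if $\beta=1/4$. If $\beta>1/4$, it has a totally skewed stable limit of index $1/(2\beta)$ on the scale $n^{2\beta}$.

\subsection{Convolution kernels on the circle}

Let $X=K$ with $W(x,y)=w(x-y)$, where $w$ is even, $1$-periodic and square integrable, with Fourier coefficients $\widehat w_l$. Fix $k\ge1$ such that $\lambda=\widehat w_k$ is nonzero and differs from $\widehat w_l$ for all $l\ne\pm k$. For the unbounded function $w(x)=-\log|2\sin\pi x|$, every $k\ge1$ qualifies. Then $\Phi(x)=\sqrt2(\cos2\pi kx,\sin2\pi kx)\T$ and $\xi=2$. Put $\kappa_l=\lambda\widehat w_l/(\lambda-\widehat w_l)$ for $l\ne\pm k$, and $\kappa_{\pm k}=0$. Theorem~\ref{thm:main} gives
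\begin{gather*}
\frac{\mathbf t_n-n\lambda\mathbf 1}{\sqrt n}\Rightarrow|\lambda|\sqrt{\frac{Z_1^2+Z_2^2}2}\;(1,-1),\\
t_{n,1}+t_{n,2}-2(n-2)\lambda-2C_\lambda\Rightarrow
\sum_{l\ge1}(\kappa_{l-k}+\kappa_{l+k})(Z_{2l-1}^2+Z_{2l}^2-2).
\end{gather*}

\subsection{Balanced stochastic block models}

Take $m+1$ blocks of equal measure, with edge probability $w_1$ inside blocks and $w_0\in(0,w_1)$ between them. The eigenvalue $\lambda=(w_1-w_0)/(m+1)$ has multiplicity $m$, and $\xi=m$. The only other nonzero eigenvalue is $\lambda+w_0$. For the dense adjacency matrix, \eqref{eq:deg} becomes
\[
\sum_rt_{n,r}-m(n-m)\lambda+\frac{m(\lambda+w_0)^2}{w_0}\Rightarrow
-\frac{\lambda(\lambda+w_0)}{w_0}\sum_{l=1}^m(Z_l^2-1)+\frac{m\bar s}\lambda+\sqrt\nu Z_0,
\]
where $s_i=w_i(1-w_i)$, $\bar s=(s_1+ms_0)/(m+1)$ and $\nu=2m(ms_1+s_0)/(m+1)$. The case $m=1$ appears in \citet{Aal}.

\subsection{Failure outside \texorpdfstring{$L^2$}{L2}}

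Let $W(x,y)=\dist(x-y,\mathbb Z)^{-1/2}$. This kernel lies in $L^q$ for all $q<2$. Its operator is compact, and the top eigenvalue is simple with a constant eigenfunction. For each $L>0$, the probability that $|U_i-U_j|<(Ln)^{-2}$ for some $i\ne j$ is
\[
1-\bigl(1-(n-1)(Ln)^{-2}\bigr)^n\to1-e^{-1/L^2}>0 .
\]
On this event $K$ has an off-diagonal entry, and hence an eigenvalue, larger than $Ln$. So the top eigenvalue of $K/n$ is not even consistent.

\section{Discussion}\label{sec:disc}

Square integrability, the condition under which the sampled spectrum converges, is enough to reduce the first-order fluctuations of each nonzero eigenvalue to a sum of independent variables. The other modes and the entrywise noise matter only when this sum, or its trace, vanishes.

Some questions remain. The converse statements in Theorem~\ref{thm:main} concern centering at $n\lambda$; we do not classify limits under arbitrary centering, where the index $\alpha=1$ could appear. The eigenvalue is fixed throughout, and we give no rate of convergence in distribution. Theorem~\ref{thm:sparse} requires a bounded graphon and a simple eigenvalue, and its exact centering is defined implicitly, by \eqref{eq:zn}.

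\section{Proof of the main theorem}\label{sec:proof}

\textbf{Part 1.}
By Lemma~\ref{lem:loc}, $H$ is separated with probability tending to one. By \eqref{eq:M} and Lemma~\ref{lem:key},
\[
\sup_{z\in J}\norm{M(z)-n\lambda I-\lambda S_n}\le2\norm{V\T HV}+8\gamma^{-1}\norm{HV}_F^2=o_p(a_n).
\]
Lemma~\ref{lem:an} gives $S_n=O_p(a_n)$ and $a_n=o(n)$. Lemma~\ref{lem:sec} therefore applies with probability tending to one, and yields
\begin{equation}\label{eq:fixed}
t_{n,r}=\theta_r\bigl(M(t_{n,r}/n)\bigr),\qquad1\le r\le m .
\end{equation}
Weyl's inequality finishes the proof.

\medskip\noindent\textbf{Part 2.}
If $a_n=O(b_n)$, both sequences in \eqref{eq:equiv} are tight by part 1 and Lemma~\ref{lem:an}(b). Otherwise $b_n/a_n\to0$ along a subsequence. Since $\max_r|\theta_r(\lambda S_n)|=\lambda\norm{S_n}$, part 1 shows that tightness of either sequence would force $S_n/a_n\to_p0$ along this subsequence. This contradicts Lemma~\ref{lem:an}(c). Thus \eqref{eq:equiv} holds, and whenever its conditions are met,
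\begin{equation}\label{eq:transfer}
(\mathbf t_n-n\lambda\mathbf 1)/b_n=\theta(\lambda S_n/b_n)+o_p(1).
\end{equation}

(a) By Lemma~\ref{lem:an}(a), $a_n=O(\sqrt n)$ if and only if $\E\xi^2<\infty$. The limit then follows from \eqref{eq:transfer} and the multivariate central limit theorem. Let $\mathcal L$ be the range of the covariance operator of $\Phi(U)\Phi(U)\T$. The matrix $\mathbf Z$ has a density on $\mathcal L$, and $\Phi(U)\Phi(U)\T-I\in\mathcal L$ almost surely. The latter matrix has determinant $(-1)^{m-1}(\xi-1)$, which is nonzero with positive probability. Hence the determinant is a nonzero polynomial on $\mathcal L$, and $\det\mathbf Z\ne0$ almost surely.

(b) We use three classical facts \citep[Sections VI.1 and XVII.5]{Fel}. A nonconstant limit of normalized i.i.d.\ sums is stable. A nonconstant stable law with a finite first absolute moment has index $\alpha>1$. Sums attracted to such a law may be centered at their means.

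If $\xi$ is attracted to a stable law of index in $(1,2]$, then $S_n/b_n$ converges to such a law for suitable $b_n$, and \eqref{eq:transfer} applies. Conversely, let $(t_{n,1}-n\lambda)/b_n$ have a nonconstant limit. By \eqref{eq:transfer}, $\lambda S_n/b_n$ has the same limit, which is therefore stable. Since $\E|S_n|/b_n\le3a_n/b_n=O(1)$, Fatou's lemma shows that the limit is integrable. Hence $\alpha>1$.

\medskip\noindent\textbf{Part 3.}
By part 1, $\sum_rt_{n,r}-mn\lambda=\lambda\tr S_n+o_p(a_n)$. The converse statement follows from Lemma~\ref{lem:an}(c), because $\sqrt n=O(a_n)$.

Now let $\xi=m$, so that $\tr S_n=0$ and $|\Pi|\le m$. Put $g=HV$. By Lemma~\ref{lem:key}, $\norm g_F$ and $\norm{V\T HV}$ are $O_p(1)$. Thus $M$ is Lipschitz on $J$ with a constant that is $O_p(1)$. As $t_{n,r}/n\to_p\lambda$, summing \eqref{eq:fixed} gives
\begin{equation}\label{eq:trace}
\sum_rt_{n,r}=\tr M(\lambda)+o_p(1)=mn\lambda+\tr(V\T HV)+\tr\bigl(g\T G(\lambda)g\bigr)+o_p(1).
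\end{equation}
The diagonal entries of $H$ equal $-\lambda m/n$. Therefore
\begin{equation}\label{eq:first}
\tr(V\T HV)=-\lambda m^2+\UU(\Pi W_0)+L_n,\qquad
L_n=\frac1n\sum_{i\ne j}\Pi(U_i,U_j)E_{ij}.
\end{equation}

For the resolvent term we use the notation of Appendix~\ref{app:A}. Put
\[
\Gamma_k=V\T e_k=n^{-1/2}\sum_i\psi_k(U_i)\Phi(U_i).
\]
The summands are centered, so $\E|\Gamma_k|^2=m$. By \eqref{eq:dec},
\[
g=\sum_{k\le N}\lambda_ke_k\Gamma_k\T+\frac{EV}n+\frac{K_{>N}V}n-\frac{D_NV}n .
\]
Since $W_{>N}$ annihilates $\Phi$, the $i$th row of $K_{>N}V$ is, given $U_i$, a sum of independent centered vectors. Hence $\E\norm{K_{>N}V/n}_F^2\le m\norm{W_{>N}}_2^2$. For fixed $N$, \eqref{eq:lln} gives
\[
\norm{D_NV/n}_F^2\le m\,\frac{\norm{D_N}}n\cdot\frac1n\sum_i|(D_N)_{ii}|\to_p0 .
\]
It follows that $\norm{g-g_N}_F$ is negligible, where $g_N=\sum_{k\le N}\lambda_k\tilde e_k\Gamma_k\T+EV/n$. Next,
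\[
G_N:=(\lambda I-H_N)^{-1}=\frac I\lambda+\sum_{k\le N}\Bigl(\frac1{\lambda-\lambda_k}-\frac1\lambda\Bigr)\tilde e_k\tilde e_k\T
\]
has norm at most $1/\gamma$. By Lemma~\ref{lem:loc} and the resolvent identity, $\norm{G(\lambda)-G_N}$ is negligible. Because $\norm g_F$ is tight and does not depend on $N$, the difference $\tr(g\T G(\lambda)g)-\tr(g_N\T G_Ng_N)$ is negligible too.

For fixed $N$, Lemma~\ref{lem:noise}(a) and (b) give
\[
\tr(g_N\T G_Ng_N)=\sum_{k\le N}\frac{\lambda_k^2}{\lambda-\lambda_k}|\Gamma_k|^2+\frac{m\bar s}\lambda+o_p(1).
\]
Expanding the square, $|\Gamma_k|^2=\UU(\Pi\cdot\psi_k\otimes\psi_k)+m+o_p(1)$. Each kernel $\Pi\cdot\psi_k\otimes\psi_k$ is canonical, and
\[
\sum_k\frac{\lambda_k^2}{\lambda-\lambda_k}\psi_k\otimes\psi_k=R-W_0\quad\text{in }L^2 .
\]
The variance bound in \eqref{eq:ustat} and $|\Pi|\le m$ allow us to let $N\to\infty$, which gives
\[
\tr\bigl(g\T G(\lambda)g\bigr)=\UU\bigl(\Pi(R-W_0)\bigr)+mC_\lambda+m\bar s/\lambda+o_p(1).
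\]
Together with \eqref{eq:trace} and \eqref{eq:first}, this shows that the left side of \eqref{eq:deg} equals
\[
\UU(\Pi R)+m\bar s/\lambda+L_n+o_p(1).
\]
The first term is $\mathcal U$-measurable and converges by \eqref{eq:ustat}. By Lemma~\ref{lem:noise}(c), the conditional characteristic function of $L_n$ converges in $L^1$ to that of $\sqrt\nu Z_0$. Conditioning on $\mathcal U$ in the characteristic function of the sum proves \eqref{eq:deg}.\qed

\appendix

\section{Spectral Perturbation Lemmas}\label{app:A}

Call an array $\eta_{n,N}$ \emph{negligible} if $\lim_{N}\limsup_{n}\Prob(|\eta_{n,N}|>\epsilon)=0$ for every $\epsilon>0$. Put $e_k=n^{-1/2}(\psi_k(U_i))_{i\le n}$ and $W_{>N}=W_0-\sum_{k\le N}\lambda_k\psi_k\otimes\psi_k$. Let $K_{>N}$ be the kernel matrix of $W_{>N}$, with zero diagonal. Let $D_N$ be diagonal with entries $\lambda\xi(U_i)+\sum_{k\le N}\lambda_k\psi_k(U_i)^2$. Then
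\begin{equation}\label{eq:dec}
H=\sum_{k\le N}\lambda_ke_ke_k\T+\frac{E+K_{>N}-D_N}n .
\end{equation}
By the law of large numbers, the Gram matrix of $e_1,\dots,e_N$ tends to $I$ in probability. Their Gram--Schmidt orthonormalization $\tilde e_1,\dots,\tilde e_N$ is thus defined with probability tending to one, and $|\tilde e_k-e_k|\to_p0$. On the exceptional event take any orthonormal system. Set $H_N=\sum_{k\le N}\lambda_k\tilde e_k\tilde e_k\T$.

\begin{lemma}[Localization]\label{lem:loc}
Under Assumption~\ref{ass}, $\norm{H-H_N}$ is negligible, and $H$ is separated with probability tending to one.
\end{lemma}

\begin{proof}
We have $\E\norm{K_{>N}}_F^2\le n^2\norm{W_{>N}}_2^2$, and $\norm{D_N}=o_p(n)$ for fixed $N$ by \eqref{eq:lln}. Given $\mathcal U$, the entries of $E$ above the diagonal are independent and centered. If $F$ is bounded, this gives $\E\tr E^4=O(n^3)$, so $\norm E=o_p(n)$. In general, replacing $F$ by a bounded truncation $F'$ changes $E$ by a matrix whose expected squared Frobenius norm is at most $n^2\norm{F-F'}_2^2$. Hence $\norm E=o_p(n)$ for every $F\in L^2$, and the first claim follows from \eqref{eq:dec}.

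For large $N$, the matrix $H_N$ has $p$ eigenvalues in $[\lambda+\gamma,\infty)$ and all others in $(-\infty,\lambda-\gamma]$. By Weyl's inequality, every symmetric matrix at distance less than $\gamma/4$ from $H_N$ is separated.
\end{proof}

\begin{lemma}[Secular equation with multiplicities]\label{lem:sec}
Suppose that $H$ is separated and $\sup_{z\in J}\norm{M(z)-n\lambda I}<n\gamma/2$. Then $t_{n,r}/n\in J$ and $t_{n,r}=\theta_r(M(t_{n,r}/n))$ for $1\le r\le m$.
\end{lemma}

\begin{proof}
The identity $z^2G(z)=zI+H+HG(z)H$ shows that $M(z)=\lambda zV\T G(z)V$. The two Schur complements of
\[
\begin{pmatrix}zI-H&V\\V\T&(n/\lambda)I\end{pmatrix}
\]
are therefore $zI-X/n$ and $(nzI-M(z))/(\lambda z)$. Count the negative eigenvalues of the block matrix through each complement, using Sylvester's law of inertia. We find that the number of eigenvalues of $X$ above $nz$ equals $p$ plus the number of eigenvalues of $M(z)$ above $nz$. Thus, for $z\in J$,
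\[
t_{n,r}>nz\iff\theta_r(M(z))>nz .
\]
The right inequality holds at the left endpoint of $J$ and fails at the right endpoint. So $z_r=t_{n,r}/n$ lies in $J$ and is not its left endpoint. Taking $z=z_r$ gives $\theta_r(M(z_r))\le t_{n,r}$, and letting $z\uparrow z_r$ gives the reverse inequality.
\end{proof}

\section{Truncation and U-Statistic Estimates}\label{app:B}

Assumption~\ref{ass} is in force. Equation \eqref{eq:an} implies, for $L\ge1$,
\begin{equation}\label{eq:tails}
n\E[\xi^2;\xi\le a_n]\le a_n^2,\qquad n\E[\xi;\xi>a_n]\le a_n,\qquad n\Prob(\xi>La_n)\le1/L .
\end{equation}

\begin{lemma}[The scale $a_n$]\label{lem:an}
\leavevmode
\begin{enumerate}
\item[(a)] $a_n/n\to0$, and $a_n^2/n$ increases to $\E\xi^2\in(0,\infty]$.
\item[(b)] $\E\norm{S_n}_F\le3a_n$.
\item[(c)] If $\xi$ is not constant, no subsequence of $\tr S_n/a_n$ tends to $0$ in probability. If $m\ge2$, no subsequence of $S_n/a_n$ does.
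\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:an}, $a_n\uparrow\infty$. Apply dominated convergence to $a_n/n=\E\min(\xi^2/a_n,\xi)$ and monotone convergence to $a_n^2/n=\E\min(\xi^2,a_n\xi)$.

(b) Split each $\Phi(U_i)\Phi(U_i)\T$ according to whether $\xi(U_i)\le a_n$, and center both parts. Note that $\norm{\Phi\Phi\T}_F=\xi$. By \eqref{eq:tails}, the Frobenius norm of the first sum has second moment at most $a_n^2$, and that of the second has mean at most $2a_n$.

(c) If $\E\xi^2<\infty$, both claims follow from (a) and the central limit theorem. Here we use that for $m\ge2$ the matrix $\Phi\Phi\T$, having rank at most one, differs from its mean $I$.

Suppose $\E\xi^2=\infty$, so that $n/a_n^2\to0$. The function $f(x)=e^{-x}-1+x$ satisfies $\frac13\min(x,x^2)\le f(x)\le\min(x,x^2)$ for $x\ge0$. Put $Y_n=\tr S_n/a_n$. For fixed $u>0$,
\[
\log\E e^{-uY_n}=\frac{num}{a_n}+n\log\Bigl(1-\frac{um}{a_n}+\E f(u\xi/a_n)\Bigr)=n\E f(u\xi/a_n)+O(n/a_n^2).
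\]
By \eqref{eq:an}, $\liminf\E e^{-Y_n}\ge e^{1/3}$ and $\limsup\E e^{-2Y_n}\le e^4$. The second bound makes $e^{-Y_n}$ uniformly integrable. The first then excludes $Y_n\to_p0$ along any subsequence.
\end{proof}

\begin{lemma}[Remainder bounds]\label{lem:key}
We have $\norm{HV}_F^2=o_p(a_n)$ and $\norm{V\T HV}_F=o_p(a_n)$. If $\Phi$ is bounded, then $\E\norm{HV}_F^2$ and $\E\norm{V\T HV}_F^2$ are $O(1)$.
\end{lemma}

\begin{proof}
Fix $L\ge1$. Put $B_n=\{x:\xi(x)>La_n\}$, $\bar\varphi_r=\varphi_r1_{B_n^c}$ and $\bar v_r=(\bar\varphi_r(U_i))_{i\le n}$. By \eqref{eq:tails}, $V$ equals $\bar V=(\bar v_1,\dots,\bar v_m)$ with probability at least $1-1/L$. Since $L$ is arbitrary, it suffices to prove the first two claims for $H\bar V$ and $\bar V\T H\bar V$ with $L$ fixed. The matrix $H$ is left unchanged.

The diagonal of $H$ has entries $-\lambda\xi(U_i)/n$. Dominated convergence gives $\E[\xi^2;\xi\le La_n]=o(a_n)$. The diagonal's contribution to $\bar V\T H\bar V$ therefore has expected norm $o(a_n)$. Its contribution to $H\bar V$ has expected squared norm
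\[
\lambda^2n^{-1}\E[\xi^3;\xi\le La_n]\le\lambda^2(La_n/n)\,o(a_n)=o(a_n).
\]

Let $H^\circ$ be the off-diagonal part of $H$, and put $Y=nH_{12}$ and $T_0=T_{W_0}$. The variable $Y=X_{12}-\lambda\Pi(U_1,U_2)$ does not depend on $n$. It is square integrable, and $\E[Y\mid\mathcal U]=W_0(U_1,U_2)$. Expand the squares below and group the terms by the number of indices they share. This gives
\begin{align}
\E|H^\circ\bar v_r|^2&\le\E[Y^2\bar\varphi_r(U_2)^2]+n\norm{T_0\bar\varphi_r}_2^2,\label{eq:m1}\\
\E(\bar v_q\T H^\circ\bar v_r)^2&\le2\E[Y^2\bar\varphi_q(U_1)^2\bar\varphi_r(U_2)^2]
+2n\bigl(\norm{\bar\varphi_qT_0\bar\varphi_r}_2^2+\norm{\bar\varphi_rT_0\bar\varphi_q}_2^2\bigr)\notag\\
&\qquad+n^2\langle\bar\varphi_q,T_0\bar\varphi_r\rangle^2 .\label{eq:m2}
\end{align}
The functions $\bar\varphi_r^2/a_n$ are bounded by $L$ and tend to zero pointwise. By dominated convergence, the first terms on the right of \eqref{eq:m1} and \eqref{eq:m2} are $o(a_n)$ and $o(a_n^2)$, respectively.

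Since $T_0\varphi_r=0$, we have $T_0\bar\varphi_r=-T_0(\varphi_r1_{B_n})$. By \eqref{eq:tails}, $\norm{\varphi_r1_{B_n}}_2^2\le a_n/n$ and the measure of $B_n$ tends to zero. The Cauchy--Schwarz inequality now gives
\[
\norm{T_0\bar\varphi_r}_2^2\le\norm{\varphi_r1_{B_n}}_2^2\iint W_0(x,y)^21_{B_n}(y)\,dx\,dy=o(a_n/n).
\]
Consequently $\norm{\bar\varphi_qT_0\bar\varphi_r}_2^2\le La_n\,o(a_n/n)=o(a_n^2/n)$. Also, since $\varphi_q$ is orthogonal to the range of $T_0$,
\[
|\langle\bar\varphi_q,T_0\bar\varphi_r\rangle|=|\langle\varphi_q1_{B_n},T_0\bar\varphi_r\rangle|=o(a_n/n).
\]
So \eqref{eq:m1} is $o(a_n)$ and \eqref{eq:m2} is $o(a_n^2)$. Markov's inequality proves the first two claims.

If $\Phi$ is bounded, use \eqref{eq:m1} and \eqref{eq:m2} without truncation. The terms containing $T_0$ vanish. The other terms and the diagonal contributions are $O(1)$.
\end{proof}

\begin{lemma}[Noise of finite variance]\label{lem:noise}
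Suppose $\xi=m$, and let $L_n$ be as in \eqref{eq:first}. Then
\begin{enumerate}
\item[(a)] $e_k\T EV/n\to_p0$ for every $k$;
\item[(b)] $\norm{EV/n}_F^2\to_pm\bar s$;
\item[(c)] $\E[e^{iuL_n}\mid\mathcal U]\to_pe^{-u^2\nu/2}$ for every real $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ne j$ write $s_{ij}=s(U_i,U_j)$ and $\Pi_{ij}=\Pi(U_i,U_j)$.

(a) Given $\mathcal U$, each coordinate is centered with variance at most $4mn^{-3}\max_i\psi_k(U_i)^2\sum_{i<j}s_{ij}$. This tends to zero in probability by \eqref{eq:lln}.

(b) We have
\[
\norm{EV/n}_F^2=\frac m{n^2}\sum_{i\ne j}E_{ij}^2+\frac2{n^2}\sum_i\sum_{j<l}E_{ij}E_{il}\Pi_{jl}.
\]
The first sum tends to $m\bar s$ by \eqref{eq:lln}. The nonzero terms of the second correspond to distinct pairs of edges, so they are conditionally centered and orthogonal. The conditional variance of the second sum is thus at most $2m^2n^{-4}\sum_i(\sum_{j\ne i}s_{ij})^2$. This tends to zero in probability by \eqref{eq:lln}.

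(c) Given $\mathcal U$, $L_n$ is the sum of the independent centered variables $2\Pi_{ij}E_{ij}/n$, $i<j$. Its conditional variance tends to $\nu$ in probability by \eqref{eq:lln}. The conditional Lindeberg sum at level $\epsilon$ has expectation at most $2m^2\E[E_{12}^2;|E_{12}|>\epsilon n/(2m)]\to0$. Apply the Lindeberg--Feller theorem along subsequences on which these convergences hold almost surely.
\end{proof}

\section{Edge Noise in Sparse Graphs}\label{app:C}

We prove Theorem~\ref{thm:sparse}. Use the notation of Section~\ref{sec:strategy} with $X=A/\rho$, $E=X-K$ and $v=V=(\varphi(U_i))_{i\le n}$. Put $H_0=H-E/n$, which is $\mathcal U$-measurable. We assume $\lambda>0$. For $\lambda<0$ the argument applies to $-X$, since the norm and moment estimates for $E$ are unaffected by a change of sign.

As $W$ is bounded, so are $\varphi$ and each $\psi_k$. In particular $\norm{H_0}_F\le C$. Throughout, $C$ depends only on $W$ and $\lambda$, and all estimates are uniform in $z\in J$. For $i\ne j$ we have $\E[E_{ij}^2\mid\mathcal U]\le\rho^{-1}$ and $\E[E_{ij}^4\mid\mathcal U]\le\rho^{-3}$. Hence, for $\mathcal U$-measurable vectors $x,x'$,
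\begin{equation}\label{eq:bil}
\E[(x\T Ex')^2\mid\mathcal U]\le2|x|^2|x'|^2/\rho .
\end{equation}

Let $H',H_0',E',v'$ be obtained by deleting vertex $n$, without changing the normalization. Let $G'$ and $G_0'$ be the resolvents of $H'$ and $H_0'$ at $z$, each set to zero unless its matrix is separated. Write $G=G(z)$.

\subsection{Localization}

\begin{lemma}\label{lem:good}
There are $\delta_n\to0$ such that the event
\[
\Omega=\{\norm E\le\delta_nn\text{, and }H,H',H_0'\text{ are separated}\}
\]
has probability $1-O(n^{-10})$.
\end{lemma}

\begin{proof}
We use Theorem 2.1 of \citet{LLV}, with no edge reweighted. It states that if the edges are independent with probabilities at most $d/n$, and $\Delta$ is the maximum degree, then $\norm{A-\E A}\le C(\sqrt d+\sqrt\Delta)$ with probability at least $1-n^{-10}$. Applied given $\mathcal U$, it yields $\norm E/n\le C(\sqrt d+\sqrt\Delta)/d$.

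Our hypothesis implies $d^2\log d/\log n\to\infty$. For fixed $\delta>0$ and large $n$, Chernoff's bound therefore gives
\[
\Prob(\Delta\ge\delta d^2)\le n\bigl(e/(\delta d)\bigr)^{\delta d^2}\le n^{-10}.
\]
Letting $\delta$ tend to zero slowly gives the bound on $\norm E$.

Fix a large $N$ with $\norm{W_{>N}}_2<\gamma/16$. Averages and second-order U-statistics of bounded functions deviate from their means by a fixed amount with exponentially small probability \citep{Hoe}. Apply this to $\norm{K_{>N}}_F^2$ and to the Gram matrix of $e_1,\dots,e_N$. Outside an event of exponentially small probability,
\[
\norm{K_{>N}}_F\le n\gamma/16,\qquad
\Bigl\|\sum_{k\le N}\lambda_ke_ke_k\T-H_N\Bigr\|\le\gamma/16 .
\]
Also $\norm{D_N}\le C$. If in addition $\norm E\le\delta_nn$ and $n$ is large, \eqref{eq:dec} shows that $H$ and $H_0$ are at distance less than $\gamma/4$ from $H_N$. They are therefore separated. The same argument with $n-1$ vertices applies to $H'$ and $H_0'$, since the factor $(n-1)/n$ changes these matrices by $o(1)$ in norm.
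\end{proof}

The entries of $H$ are bounded by $C$. Whenever we restrict an expectation to $\Omega$ below, the integrand is bounded by $Cn^6$, so $\Omega^c$ contributes $O(n^{-4})$. We use this without further mention. Note also that $1/n=\rho/d=o(1/d)$.

\subsection{Mean and variance of the resolvent term}

\begin{lemma}\label{lem:Q}
Let $Q(z)=(Hv)\T G(z)Hv$. Then
\[
\E|Hv|^2=\frac{\tau+o(1)}\rho,\qquad \E Q(z)=\frac{\tau+o(1)}{z\rho},\qquad \Var Q(z)=o(1/\rho).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the means.}
Lemma~\ref{lem:key}, applied with $F=W$, gives $\E|H_0v|^2\le C$. Furthermore
\[
\E|Ev/n|^2=\frac{n-1}{n\rho}\iint\varphi(y)^2W(1-\rho W)\,dx\,dy ,
\]
and the cross term has mean zero. This proves the first claim. In the same way, $\E|H_0'v'|^2\le C$ and $\E|H'v'|^2\le C/\rho$.

On $\Omega$ we have $zG=I+GH$, and hence
\[
\bigl|zQ-|Hv|^2\bigr|\le C|Hv|\,|H^2v|\le C|Hv|\bigl(|H_0Hv|+\delta_n|Hv|\bigr).
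\]
Applying \eqref{eq:bil} to the rows of $H_0$ gives $\E|H_0Ev/n|^2\le C/d$, so $\E|H_0Hv|^2\le C$. The second claim follows by the Cauchy--Schwarz inequality.

\emph{Step 2: deleting a vertex.}
Put $h=(H_{nj})_{j<n}$ and
\[
y=Gv,\qquad y'=G'v',\qquad w=G'H'v',\qquad\eta=h\T y',\qquad Q'=(H'v')\T G'H'v'.
\]
On $\Omega$ we have $zy'=v'+w$, and block inversion gives
\begin{equation}\label{eq:block}
G_{nn}^{-1}=z-H_{nn}-h\T G'h,\qquad y_n=G_{nn}(v_n+\eta),\qquad(y_j)_{j<n}=y'+y_nG'h .
\end{equation}
Thus $v\T Gv-v'{}\T G'v'=G_{nn}(v_n+\eta)^2$. Use $Q=z^2v\T Gv-z|v|^2-v\T Hv$ and the same identity for $Q'$. On $\Omega$ this gives
\[
Q-Q'=z^2(G_{nn}-z^{-1})(v_n+\eta)^2+2v_nh\T w+z\eta^2-H_{nn}v_n^2 .
\]
Since $|G_{nn}|\le C$, \eqref{eq:block} implies $|G_{nn}-z^{-1}|\le C\min(1,n^{-1}+|h|^2)$. Therefore, on $\Omega$,
\begin{equation}\label{eq:incr}
(Q-Q')^2\le C\bigl(n^{-2}+|h|^4+(h\T w)^2+\eta^4\bigr).
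\end{equation}
We show that each term on the right has mean $o(1/d)$.

\emph{Step 3: the terms $|h|^4$ and $(h\T w)^2$.}
Write $h=(\omega+\varepsilon)/n$, where $\omega_j=W_0(U_n,U_j)$ and $\varepsilon_j=E_{nj}$. We have $|\omega|^2\le Cn$ and $\E|\varepsilon|^4\le n^2\rho^{-2}+n\rho^{-3}$. So $\E|h|^4\le C/d^2$.

Let $\mathcal F$ be generated by $\mathcal U$ and the edges not incident to $n$. The vectors $y'$ and $w$ are $\mathcal F$-measurable. Given $\mathcal F$, the $\varepsilon_j$ are independent and centered. For any $\mathcal F$-measurable vector $x$, it follows that
\begin{equation}\label{eq:row}
\E[(\varepsilon\T x/n)^2\mid\mathcal F]\le\frac{|x|^2}{nd},\qquad
\E[(\varepsilon\T x/n)^4\mid\mathcal F]\le\frac{3|x|^4}{(nd)^2}+\frac{\sum_jx_j^4}{nd^3}.
\end{equation}
Next, decompose
\[
\frac{\omega\T w}n=\frac{\omega\T(G'-G_0')H'v'}n+\frac{\omega\T G_0'H_0'v'}n+\frac{(G_0'\omega)\T E'v'}{n^2}.
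\]
On $\Omega$ the resolvent identity gives $\norm{G'-G_0'}\le C\delta_n$. By Step 1, the first two terms have second moments at most $C\delta_n^2/d+O(n^{-4})$ and $C/n$. The vector $G_0'\omega$ is $\mathcal U$-measurable, so by \eqref{eq:bil} the third term has second moment at most $C/(nd)$. Hence
\begin{equation}\label{eq:mean}
\E(\omega\T w/n)^2=o(1/d).
\end{equation}
As $\E|w|^2\le Cn/d$, \eqref{eq:row} and \eqref{eq:mean} give $\E(h\T w)^2=o(1/d)$.

\emph{Step 4: the term $\eta^4$.}
Given $U_n$, the summands of $\omega\T v'$ are bounded, independent and centered, so $\E(\omega\T v'/n)^2\le C/n$. Since $zy'=v'+w$ on $\Omega$, \eqref{eq:mean} gives $\E(\omega\T y'/n)^2=o(1/d)$. We always have $|y'|^2\le Cn$ and hence $|\omega\T y'/n|\le C$. So the fourth moment of $\omega\T y'/n$ is also $o(1/d)$. By \eqref{eq:row},
\[
\E\eta^4\le o(1/d)+\frac C{nd^3}\,\E\sum_{j<n}(y_j')^4 .
\]
On $\Omega$ we have $|h|\le\norm H\le C$. The last identity in \eqref{eq:block} then gives $\sum_{j<n}(y_j')^4\le C\sum_{j\le n}y_j^4$. By exchangeability of the vertices and the middle identity in \eqref{eq:block},
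\[
\frac1n\E\sum_{j\le n}y_j^4=\E y_n^4\le C+C\E\eta^4 .
\]
Thus $\E\eta^4\le o(1/d)+Cd^{-3}\E\eta^4$. Since $\E\eta^4$ is finite and $d\to\infty$, we conclude that $\E\eta^4=o(1/d)$.

\emph{Step 5: the variance.}
Realize the graph as $A_{ij}=1\{\zeta_{ij}\le\rho W(U_i,U_j)\}$. Then $Q$ is a function of the independent blocks $(U_i,(\zeta_{ij})_{j<i})$, $i\le n$. Let $Q^{(i)}$ be defined like $Q'$, with vertex $i$ deleted. It does not depend on the $i$th block. The Efron--Stein inequality \citep[Theorem 3.1]{BLM}, exchangeability and \eqref{eq:incr} give
\[
\Var Q\le\sum_i\E(Q-Q^{(i)})^2=n\,\E(Q-Q')^2=o(n/d)=o(1/\rho).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

Put $L_n=v\T Ev/n$. Given $\mathcal U$, the variable $\sqrt\rho L_n$ is a sum of independent centered terms bounded by $C/(n\sqrt\rho)\to0$. By \eqref{eq:lln}, its conditional variance tends in probability to
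\[
\nu_0=2\iint\varphi(x)^2\varphi(y)^2W(x,y)\,dx\,dy .
\]
Hence $\sqrt\rho L_n\Rightarrow N(0,\nu_0)$ by the Lindeberg--Feller theorem. Lemma~\ref{lem:key} with $F=W$ gives $v\T Hv=L_n+O_p(1)$.

In the present notation \eqref{eq:M} reads
\[
M(z)=n\lambda+\lambda S_n+(\lambda/z)\bigl(v\T Hv+Q(z)\bigr).
\]
The function $Q$ and its derivative in $z$ are bounded on $J$ by $C|Hv|^2=O_p(n/d)$. Thus $\sup_J|M-n\lambda|$ and the Lipschitz constant of $M$ are both $o_p(n)$. Lemma~\ref{lem:sec} is deterministic and applies here. Together with Lemma~\ref{lem:good}, it shows that $t=\widehat t_n/\rho$ satisfies $t/n\in J$ and $t=M(t/n)$ with probability tending to one.

The function $\E Q(z)$ is continuous on $J$ and uniformly $o(n)$. For large $n$, the intermediate value theorem therefore provides $z_n\in J$ with
\begin{equation}\label{eq:zn}
n(z_n-\lambda)=(\lambda/z_n)\,\E Q(z_n).
\end{equation}
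Set $c_n=dz_n$. By Lemma~\ref{lem:Q}, $z_n\to\lambda$ and $c_n=d\lambda+\tau/\lambda+o(1)$. Since $|M(t/n)-M(z_n)|\le o_p(1)|t-nz_n|$, we obtain
\begin{align*}
(1+o_p(1))(t-nz_n)&=M(z_n)-nz_n\\
&=\lambda S_n+\frac\lambda{z_n}\bigl(v\T Hv+Q(z_n)-\E Q(z_n)\bigr)\\
&=\lambda S_n+L_n+o_p(\rho^{-1/2}),
\end{align*}
where the last step uses the variance bound of Lemma~\ref{lem:Q}. Recall that $t-nz_n=(\widehat t_n-c_n)/\rho$. If $\Var\varphi(U)^2>0$, divide by $\sqrt n$. As $\rho^{-1/2}=o(\sqrt n)$, the central limit theorem for $S_n$ gives the first limit. If $\varphi^2=1$, then $S_n=0$ and $\nu_0=2\iint W$, and multiplying by $\sqrt\rho$ gives the second.\qed

\begingroup\small
\begin{thebibliography}{99}

\bibitem[Aalipur(2026)]{Aal}
B.~Aalipur. Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584, 2026.

\bibitem[Bae and Polonik(2026)]{BP}
E.~Bae and W.~Polonik. First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999, 2026.

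\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chakrabarty et~al.(2020)]{CCH}
A.~Chakrabarty, S.~Chakraborty and R.~S. Hazra. Eigenvalues outside the bulk of inhomogeneous Erd\H{o}s--R\'enyi random graphs. \emph{J. Stat. Phys.}, 181:1746--1780, 2020.

\bibitem[Chatterjee and Huang(2024)]{CH}
A.~Chatterjee and J.~Huang. Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866, 2024.

\bibitem[Erd\H{o}s et~al.(2013)]{EKYY}
L.~Erd\H{o}s, A.~Knowles, H.-T. Yau and J.~Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \emph{Ann. Probab.}, 41:2279--2375, 2013.

\bibitem[Feller(1971)]{Fel}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

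\bibitem[F\"uredi and Koml\'os(1981)]{FK}
Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1:233--241, 1981.

\bibitem[Hoeffding(1963)]{Hoe}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Klass(1980)]{Klass}
M.~J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.}, 8:350--367, 1980.

\bibitem[Koltchinskii and Gin\'e(2000)]{KG}
V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6:113--167, 2000.

\bibitem[Krivelevich and Sudakov(2003)]{KS}
M.~Krivelevich and B.~Sudakov. The largest eigenvalue of sparse random graphs. \emph{Combin. Probab. Comput.}, 12:61--72, 2003.

\bibitem[Le et~al.(2017)]{LLV}
C.~M. Le, E.~Levina and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 51:538--561, 2017. arXiv:1506.00669.

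\bibitem[Lunde and Sarkar(2023)]{LS}
R.~Lunde and P.~Sarkar. Subsampling sparse graphons under minimal assumptions. \emph{Biometrika}, 110:15--32, 2023. arXiv:1907.12528.

\bibitem[Serfling(1980)]{Ser}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[Shcherbina and Tirozzi(2011)]{ST}
M.~Shcherbina and B.~Tirozzi. Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs. Diluted regime. arXiv:1111.5492, 2011.

\end{thebibliography}
\endgroup
\end{document}
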